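\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\law}{\mathsf{p}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dec}{\widehat{H}}

\begin{document}

\title{A Short Proof of the Error Exponent Region for\\ Private Two-Terminal Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Narayanan, Mishra and Prabhakaran determined the trade-off between correctness and privacy exponents for two users who test a pair of simple hypotheses with the help of correlated randomness. We give a short, self-contained proof of their theorem. The converse reduces to one inequality, obtained by applying the privacy condition to the event that the observations have a given joint type. Achievability needs a one-line decision rule and two messages per user. The proof also decides which boundary points are achievable.
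\end{abstract}

\section{Introduction}

In two-terminal hypothesis testing, each of two users sees one component of a sequence of pairs, and they must decide which of two distributions produced it. The classical works limit their communication~\cite{AC,Han}. Narayanan, Mishra and Prabhakaran~\cite{NMP} limit what they learn: a user who knows the true hypothesis should gain almost nothing about the other user's data by running the protocol. Their main result~\cite[Theorem~3]{NMP} describes all achievable pairs of correctness and privacy exponents when the users hold oblivious transfer (OT) correlations.

We give a simpler proof of that theorem. Most of the original proof, the only one we know of, is spent on the converse. It first replaces the users' views by randomized decision functions (Lemmas~7 and~13 there). It then extracts a large set of well-behaved sequences (Claim~9), makes two successive arguments by contradiction on two different type classes (Claim~10), and finishes with three cases (Lemma~8).

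Our converse works directly with the view. Privacy says that Alice's view barely changes her probability for the event that the data have a given joint type. Her decision is a function of her view, so, given her observation, it is nearly independent of that event. Writing this down takes one displayed line (Lemma~\ref{lem:key}), and all the conditions of the theorem follow from it.

For achievability we keep the plan of~\cite{NMP}, which is to evaluate a type-based rule securely, and our rule is a compressed form of theirs. Where they invoke the general completeness of OT~\cite{Kilian}, we write out a protocol. Its ingredients are known: expressing a function as an inner product~\cite{vanDam}, Beaver's masking~\cite{Beaver}, the symmetry of OT~\cite{WW}, and one table look-up in each direction~\cite{WI}. The only outside result we use is the textbook estimate for types.

Other notions of secure testing are studied by Andoni et al.~\cite{AMN}, who ask for secure evaluation of an accurate test, and by Kurri et al.~\cite{KNPS}, who hide the underlying distribution from a server. We do not treat these models, nor the separate impossibility result of~\cite{NMP} for users without correlated randomness.

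\section{Notation}

The alphabets $\cX,\cY$ are finite and logarithms have base $2$. We write $\law(\cdot\mid\cdot)$ for a conditional law and $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event. The hypotheses are distributions $\PP^0,\PP^1$ on $\cX\times\cY$, and $\Prob_\theta,\Ex_\theta$ denote probability and expectation when $(X^n,Y^n)$ is i.i.d.\ $\PP^\theta$. For a distribution $\Q$ on $\cX\times\cY$, put
\[
a_\theta(\Q)=D(\Q_X\|\PP^\theta_X),\qquad
b_\theta(\Q)=D(\Q_{Y|X}\|\PP^\theta_{Y|X}\,|\,\Q_X),
\]
so that $a_\theta(\Q)+b_\theta(\Q)=D(\Q\|\PP^\theta)$. Conditional laws given a letter of probability zero are fixed arbitrarily. Exchanging $X$ and $Y$ defines $a'_\theta$ and $b'_\theta$.

We use the following estimate~\cite[Theorems~11.1.1 and~11.1.4]{CT}. On an alphabet of size $s$ there are at most $(n+1)^s$ types of length $n$, and $n$ i.i.d.\ samples from $P$ have a given type $Q$ with probability between $(n+1)^{-s}2^{-nD(Q\|P)}$ and $2^{-nD(Q\|P)}$.

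Let $T$ be the joint type of $(X^n,Y^n)$, let $T_X$ be the type of $X^n$, and let $N=(n+1)^{|\cX||\cY|}$. For a joint type $\Q$ and any $x^n$ of type $\Q_X$, put
\[
p_\theta(\Q)=\Prob_\theta(T_X=\Q_X),\qquad q_\theta(\Q)=\Prob_\theta(T=\Q\mid X^n=x^n).
\]
Grouping positions by the value of $x_i$ splits $Y^n$ into independent i.i.d.\ blocks, and the event $T=\Q$ prescribes the type of each block. Hence $q_\theta(\Q)$ does not depend on the choice of $x^n$, and $\Prob_\theta(T=\Q)=p_\theta(\Q)q_\theta(\Q)$. Applying the estimate to $X^n$ and to each block gives
\begin{equation}\label{eq:types}
N^{-1}2^{-na_\theta(\Q)}\le p_\theta(\Q)\le 2^{-na_\theta(\Q)},\qquad
N^{-1}2^{-nb_\theta(\Q)}\le q_\theta(\Q)\le 2^{-nb_\theta(\Q)}.
\end{equation}

\section{Problem Statement}

The model is that of~\cite{NMP}. Alice holds $(X^n,W_A)$ and Bob holds $(Y^n,W_B)$, where the randomness $(W_A,W_B)$ is independent of the observations and of the hypothesis. They follow an interactive protocol honestly, each message being a function of what its sender holds and has received. Alice's \emph{view} $V_A$ consists of $X^n$, $W_A$ and the transcript, and her decision is a bit $\dec_A=\psi_A(V_A)$. Bob's view $V_B$ and decision $\dec_B$ are defined in the same way. What the users learn under hypothesis $\theta$ is measured by the random variables
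\[
L^\theta_A=\|\law(Y^n\mid V_A,\theta)-\law(Y^n\mid X^n,\theta)\|,\qquad
L^\theta_B=\|\law(X^n\mid V_B,\theta)-\law(X^n\mid Y^n,\theta)\|.
\]

\begin{defn}\label{def:private}
A protocol on $n$ samples is \emph{$(n,\delta,\mu)$-private} if the following hold for $\theta=0,1$.
\begin{itemize}
\item \emph{Correctness:} $\Prob_\theta(\dec_A\ne\theta)\le\delta$ and $\Prob_\theta(\dec_B\ne\theta)\le\delta$.
\item \emph{Privacy:} $\Prob_\theta(L^\theta_A\ge\mu\mid x^n,w_A)\le\mu$ and $\Prob_\theta(L^\theta_B\ge\mu\mid y^n,w_B)\le\mu$, for all $(x^n,w_A)$ and $(y^n,w_B)$ that can occur.
\end{itemize}
\end{defn}

\begin{defn}\label{def:ach}
A pair $(\alpha,\beta)\in[0,\infty)^2$ is \emph{achievable} if, for infinitely many $n$, there are $(n,\delta_n,\mu_n)$-private protocols with $\delta_n\le2^{-n(\alpha-o(1))}$ and $\mu_n\le 2^{-n(\beta-o(1))}$.
\end{defn}

\section{Results}

As in~\cite{NMP}, the users may hold any number of independent OT correlations (Definition~\ref{def:ot}). That choice is adopted there without loss of generality among the correlations that permit secure computation. Appendix~\ref{app:complete}, which the main proof does not use, justifies it.

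\begin{thm}[{\cite[Theorem~3]{NMP}}]\label{thm:main}
The pair $(\alpha,\beta)$ is achievable if and only if no distribution $\Q$ on $\cX\times\cY$ satisfies any of the following.
\begin{enumerate}
\item[(i)] For both $\theta$: $D(\Q\|\PP^\theta)<\alpha$.
\item[(ii)] For both $\theta$: $a_\theta(\Q)<\alpha$ and $b_\theta(\Q)<\beta$.
\item[(iii)] For both $\theta$: $a'_\theta(\Q)<\alpha$ and $b'_\theta(\Q)<\beta$.
\item[(iv)] For some $\theta$: $D(\Q\|\PP^\theta)<\alpha$, $a_{1-\theta}(\Q)<\alpha$ and $b_{1-\theta}(\Q)<\beta$.
\item[(v)] For some $\theta$: $D(\Q\|\PP^\theta)<\alpha$, $a'_{1-\theta}(\Q)<\alpha$ and $b'_{1-\theta}(\Q)<\beta$.
\end{enumerate}
\end{thm}

We prove the converse for arbitrary $(W_A,W_B)$. We prove achievability for every $n$, with $\delta_n=N2^{-n\alpha}$ and $\mu_n=2N2^{-n\beta}$.

On three points our statement follows the proofs in~\cite{NMP} and departs from the wording printed there. Appendix~\ref{app:example} shows that each change is necessary.
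\begin{itemize}
\item The inequalities are strict, as in their Claims~9 and~10. This only strengthens achievability. A non-strict condition at $(\alpha,\beta)$ implies the strict one at $(\alpha+\epsilon,\beta+\epsilon)$ for every $\epsilon>0$, so the change affects boundary points alone.
\item Conditions (iv) and (v) concern one value of $\theta$ at a time, as in their Figure~1 and Lemma~8.
\item Definition~\ref{def:ach} requires both exponents along the same sample sizes, as their converse assumes.
\end{itemize}

To handle the five conditions together, define
\[
\cA_\theta=\{\Q: a_\theta(\Q)+b_\theta(\Q)<\alpha\}\ \cup\ \{\Q: a_\theta(\Q)<\alpha,\ b_\theta(\Q)<\beta\},
\]
and define $\cB_\theta$ likewise from $a'_\theta,b'_\theta$. Expanding $\cA_0\cap\cA_1$ gives (i), (ii) and the two cases of (iv). Expanding $\cB_0\cap\cB_1$ gives (i), (iii) and the two cases of (v). So the theorem says that
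\[
(\alpha,\beta)\text{ is achievable}\iff \cA_0\cap\cA_1=\emptyset\ \text{ and }\ \cB_0\cap\cB_1=\emptyset .
\]

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Converse)}

\paragraph*{Overview} We show that Alice must decide $\theta$ with high probability when the joint type is close to a point of $\cA_\theta$. Given the joint type, her decision has the same law under both hypotheses, so $\cA_0$ and $\cA_1$ cannot meet.

\begin{lemma}\label{lem:key}
Let $\Q$ be a joint type for which $p=p_\theta(\Q)$ and $q=q_\theta(\Q)$ are positive. Every $(n,\delta,\mu)$-private protocol satisfies
\[
\Prob_\theta(\dec_A\ne\theta\mid T=\Q)\le\min\Big\{\frac{\delta}{pq},\ \frac{\delta}{p}+\frac{2\mu}{q}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\Prob_\theta(T=\Q)=pq$. For the second, privacy and $L_A^\theta\le1$ give $\Ex_\theta[L_A^\theta\mid X^n]\le2\mu$. Once $X^n$ is fixed, $\{T=\Q\}$ is an event about $Y^n$. Hence $\Prob_\theta(T=\Q\mid V_A)$ is at most $q+L_A^\theta$ when $T_X=\Q_X$, and it is zero otherwise. Since $\dec_A$ is a function of $V_A$,
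\[
\Prob_\theta(\dec_A\ne\theta,\,T=\Q)
=\Ex_\theta\big[\mathbf 1\{\dec_A\ne\theta\}\,\Prob_\theta(T=\Q\mid V_A)\big]
\le q\delta+\Ex_\theta\big[\mathbf 1\{T_X=\Q_X\}\,L_A^\theta\big]
\le q\delta+2\mu p .
\]
Divide by $pq$.
\end{proof}

Suppose that $(\alpha,\beta)$ is achievable and $\Q\in\cA_0\cap\cA_1$. Both divergences $D(\Q\|\PP^\theta)$ are finite, so the support of $\Q$ lies in the supports of both hypotheses. Round the entries of $n\Q$ up or down to integers with sum $n$. This gives types $\Q_n\to\Q$ supported within the support of $\Q$, and therefore $a_\theta(\Q_n)\to a_\theta(\Q)$ and $b_\theta(\Q_n)\to b_\theta(\Q)$. By Lemma~\ref{lem:key} and~\eqref{eq:types}, along the sample sizes of Definition~\ref{def:ach},
\[
\Prob_\theta(\dec_A\ne\theta\mid T=\Q_n)\le 2^{o(n)}\min\Big\{2^{n(a_\theta(\Q)+b_\theta(\Q)-\alpha)},\ 2^{n(a_\theta(\Q)-\alpha)}+2^{n(b_\theta(\Q)-\beta)}\Big\}.
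\]
For each $\theta$ this tends to $0$, because $\Q\in\cA_\theta$. However, given $T=\Q_n$, the observations are uniform on the same type class under both hypotheses, so
\[
\Prob_0(\dec_A=1\mid T=\Q_n)+\Prob_1(\dec_A=0\mid T=\Q_n)=1 .
\]
This contradiction shows that $\cA_0\cap\cA_1=\emptyset$. Exchanging the users gives $\cB_0\cap\cB_1=\emptyset$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} (Achievability)}\label{sec:ach}

\paragraph*{Overview} We give each user an accurate rule whose value is almost determined by the hypothesis and that user's own observation. We then reveal this value to the user and nothing else.

\paragraph*{Description of $\Lambda_A$ and $\Lambda_B$} Assume that both intersections are empty. For $(x^n,y^n)$ of joint type $T$, let
\[
\Lambda_A(x^n,y^n)=\mathbf 1\{T\in\cA_1\text{ or }a_0(T)\ge\alpha\},\qquad
\Lambda_B(x^n,y^n)=\mathbf 1\{T\in\cB_1\text{ or }a'_0(T)\ge\alpha\}.
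\]

\begin{claim}\label{clm:rule}
For each $\theta$, $\Prob_\theta(\Lambda_A\ne\theta)\le N2^{-n\alpha}$. For each $\theta$ and $x^n$, there is a bit $c$ with $\Prob_\theta(\Lambda_A\ne c\mid x^n)\le N2^{-n\beta}$. The same holds for $\Lambda_B$, with $y^n$ in place of $x^n$.
\end{claim}

\begin{proof}
Membership in $\cA_\theta$ implies $a_\theta<\alpha$, and $\cA_0,\cA_1$ are disjoint. Hence $\Lambda_A=\theta$ whenever $T\in\cA_\theta$. An error thus requires $a_\theta(T)+b_\theta(T)\ge\alpha$, and summing~\eqref{eq:types} over at most $N$ types gives the first bound.

Now fix $x^n$, which determines $a_0(T)$ and $a_1(T)$. If $a_0(T)\ge\alpha$, then $\Lambda_A=1$ for every $y^n$. If $a_0(T)<\alpha\le a_1(T)$, then $\Lambda_A=0$ for every $y^n$. Otherwise both are below $\alpha$, and $\Lambda_A\ne\theta$ requires $b_\theta(T)\ge\beta$. Take $c=\theta$ and sum the bound on $q_\theta$ in~\eqref{eq:types}. Bob's rule is symmetric.
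\end{proof}

\begin{defn}\label{def:ot}
An \emph{OT correlation} gives $(R_0,R_1)$ to Alice and $(C,R_C)$ to Bob, where $R_0,R_1,C$ are independent uniform bits.
\end{defn}

\begin{lemma}\label{lem:ot}
With $|\cX|^n+|\cY|^n$ OT correlations, there is a protocol in which $\dec_A=\Lambda_A$ and $\dec_B=\Lambda_B$ always, and
\[
\law(Y^n\mid V_A,\theta)=\law(Y^n\mid X^n,\Lambda_A,\theta),\qquad
\law(X^n\mid V_B,\theta)=\law(X^n\mid Y^n,\Lambda_B,\theta).
\]
\end{lemma}

\begin{proof}
Arithmetic is modulo $2$. Take $|\cX|^n$ of the correlations, indexed by $z\in\cX^n$. Alice forms the vector $K_A=(R_0^z+R_1^z)_z$ and the bit $r_A=\sum_zR_0^z$. Bob forms $K_B=(C^z)_z$ and $r_B=\sum_zR^z_{C^z}$. Then $r_A+r_B=\langle K_A,K_B\rangle$, and each user's vector is uniform given the other user's randomness.

Let $u$ be the indicator vector of Alice's observation $x^n$, and let $v=(\Lambda_A(z,y^n))_z$, which Bob knows. Alice sends $M_1$ and Bob replies with $(M_2,M_3)$, where
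\[
M_1=u+K_A,\qquad M_2=v+K_B,\qquad M_3=\langle M_1,v\rangle+r_B .
\]
Alice outputs
\begin{equation}\label{eq:decode}
M_3+\langle K_A,M_2\rangle+r_A=\langle u,v\rangle=\Lambda_A(x^n,y^n).
\end{equation}
Given the observations and Bob's randomness, $M_1$ is uniform and he computes the reply himself, so the law of the transcript does not depend on $x^n$. Given the observations and Alice's randomness, she computes $M_1$ herself, $M_2$ is uniform, and $M_3$ is determined by~\eqref{eq:decode}. So the law of the transcript depends on $y^n$ only through $\Lambda_A$.

The properties of $(K_A,r_A)$ and $(K_B,r_B)$ that we used are symmetric. The users can therefore repeat the exchange with roles reversed, on the remaining correlations, to give Bob $\Lambda_B$. The two exchanges use independent randomness. Thus Alice's whole view determines $(X^n,\Lambda_A)$ and is conditionally independent of $Y^n$ given this pair, and likewise for Bob. This gives the two identities.
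\end{proof}

By Claim~\ref{clm:rule}, this protocol meets the correctness condition with $\delta_n=N2^{-n\alpha}$. For privacy, put $\eta=N2^{-n\beta}$ and fix $\theta,x^n,w_A$. Since $W_A$ is independent of the observations, $\Lambda_A=c$ with probability at least $1-\eta$. When this happens, Lemma~\ref{lem:ot} says that Alice's posterior is her prior $\law(Y^n\mid x^n,\theta)$ conditioned on that event. Conditioning a law on an event moves it, in total variation, by the probability of the complement. Hence $L_A^\theta\le\eta$ except with probability at most $\eta$. The same holds for Bob, so the privacy condition holds with $\mu_n=2\eta$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\appendices

\section{The Wording of the Theorem: An Example}\label{app:example}

Let $\PP^0(0,0)=\PP^0(0,1)=\frac18$, $\PP^0(1,0)=\frac34$, and let $\PP^1(0,0)=\frac14$, $\PP^1(0,2)=\frac34$. Each of (i)--(v) forces $\Q$ to lie within both supports, so the only candidate is the point mass at $(0,0)$. It has
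\[
(a_0,b_0)=(2,1),\qquad (a_1,b_1)=(0,2),\qquad b'_0=\log7 .
\]

\emph{Strict inequalities.} At $(\alpha,\beta)=(3,1)$ this $\Q$ is in neither $\cA_0$ nor $\cB_0$, so the pair is achievable. Condition (i) with $\le$, as printed in~\cite{NMP}, would exclude it.

\emph{The quantifier in (iv) and (v).} At $(\frac52,\frac32)$, condition (iv) holds with $\theta=1$, so the pair is not achievable. Conditions (i)--(iii) fail even with $\le$. With the printed ``$\forall\theta$'', (iv) and (v) would imply (i) and so would fail as well.

\emph{Common sample sizes.} The printed definition takes a separate $\limsup$ for each exponent. Read literally, it allows the protocols for $(3,1)$ at even $n$ and the protocol with no messages, which leaks nothing, at odd $n$. Every $(3,\beta)$ would then be achievable, although (ii) holds at $(3,3)$.

\section{Correlations Other Than OT}\label{app:complete}

Call a correlation \emph{complete} if it permits statistically secure computation, in the following sense. For all $\Lambda_A,\Lambda_B$ and $\epsilon>0$, there is a protocol that uses finitely many copies of the correlation and private coins, all counted in $W_A,W_B$. On each input, Alice's view in it is within distance $\epsilon$ of a simulated view whose law depends only on $(x^n,\Lambda_A)$ and on which $\psi_A$ returns $\Lambda_A$. The same holds for Bob.

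This guarantee is an average over the randomness, while Definition~\ref{def:private} constrains every $w_A$ and $w_B$. We close the gap by aborting on bad randomness, a device used for erasure correlations in~\cite{WI}.

\begin{lemma}
Theorem~\ref{thm:main} holds for every complete correlation.
\end{lemma}

\begin{proof}
Only achievability needs proof. We use the following fact twice.

$(*)$ If two laws of a pair $(U,Z)$ are within $\epsilon$, then the distance between their conditionals of $Z$ given $U$ has mean at most $2\epsilon$ under the first law. The distance counts as $1$ where the second conditional is undefined.

To see this, replace the $U$-marginal of the second law by that of the first. This moves the second law by at most $\epsilon$, and its distance from the first law is then the mean in question.

Take $\Lambda_A,\Lambda_B,\delta_n,\mu_n$ from Section~\ref{sec:ach}. Put $\mu=\min\{\mu_n,1\}$ and $\gamma=\mu^2/6$, and fix an integer $m\ge1/\gamma$. Take a protocol as above. Call $w_A$ \emph{bad} if, on some input, Alice's real and simulated views conditioned on $W_A=w_A$ are more than $\gamma$ apart. Define bad $w_B$ likewise. By $(*)$, Markov's inequality and a union bound, each user's value is bad with probability at most $\rho=2\epsilon|\cX|^n|\cY|^n/\gamma$.

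The users take $m$ independent instances of $(W_A,W_B)$. Each announces a uniform element of $\mathbb Z_m$ and a flag saying whether any of their $m$ values is bad. If a flag is raised, both output $0$. Otherwise they run the protocol on instance $J$, the sum of the two announced elements. The error probability is at most $\delta_n+\epsilon+2m\rho$, which is at most $2\delta_n$ for small $\epsilon$.

For privacy, fix $\theta$, $x^n$ and all of Alice's randomness. If she raises her flag, the transcript is independent of $Y^n$. Otherwise, alter the experiment in two steps.
\begin{enumerate}
\item Let Bob's flag ignore instance $J$. This matters only if $J$ is his only bad instance, which has probability at most $1/m\le\gamma$. Given $J$, his flag is now independent of instance $J$.
\item Replace Alice's view of the run by the simulated view, conditioned on her value in instance $J$. That value is not bad, so this costs at most $\gamma$.
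\end{enumerate}
The law of $(V_A,Y^n)$ has moved by at most $2\gamma$. In the altered experiment, Alice's posterior is her prior, or her prior conditioned on $\Lambda_A$. As in Section~\ref{sec:ach}, it is at distance $\mu$ or more from the prior with probability at most $\mu$. By $(*)$, the real and altered posteriors are within $4\gamma$ on average. Markov's inequality gives
\[
\Prob_\theta(L_A^\theta\ge2\mu\mid x^n,w_A)\le(\mu+2\gamma)+4\gamma/\mu\le2\mu .
\]
The same argument applies to Bob, so the protocol is $(n,2\delta_n,2\mu_n)$-private.
\end{proof}

\end{document}
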